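# Few Gaussian outliers can be worse than many: sharp limits of the augmented restricted eigenvalue property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson and Dalalyan proved that an $n\times p$ Gaussian design keeps the augmented restricted eigenvalue property when all its rows receive Gaussian contamination, with no relation between the sparsity $s$ and the number $o$ of outliers. We determine how far this extends when only $m$ rows are contaminated. We assume $p\gg n$, $o\ll n$ and $s\log p\ll n$, and take the worst case over laws with bounded coordinate means and variances and clean covariance at least the identity. The answer is not monotone in $m$. Suppose the contamination is centered with variances at most $\varrho^2$, the cone constant is $c$, and $o\sqrt s\gg n$. Then the property holds for a suitable penalty ratio up to $m\sim n/(c(1+c)\varrho\sqrt s)$, fails for every ratio from there to $m\sim o/\varepsilon_c$, and holds again beyond. Here $\varepsilon_c=\mathbb P(|Z|>\sqrt{2\log(1+c)})$ for a standard normal $Z$, and both constants are sharp. We also treat matrix parameters with $s$ nonzero entries, at most $k$ per column, assuming $k\log p\ll n$ in place of $s\log p\ll n$. There, even an uncontaminated standard Gaussian design has a sharp threshold, at $\pi c^4\,os\log(p/n)=n^2$.

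## 1 Introduction

A standard way to make the Lasso robust is to give every observation a nuisance parameter $\theta_i$ and to penalize $\gamma\|b\|_1+\|\theta\|_1$ [4, 13]. The analysis of this method rests on an *augmented restricted eigenvalue* (RE) condition, which involves the pair $[b;\theta]$.

Thompson and Dalalyan [16] established this condition for well-posed Gaussian designs when $s\log p+o\log n$ is small compared with $n$. They emphasize that $s$ and $o$ need not be related. They also show that Gaussian contamination of the design does no harm, however strongly its coordinates are correlated, and they extend their results to matrix parameters.

The Gaussian contamination in [16] is added to every row, so the rows remain identically distributed. Outliers, however, occupy only a few rows. One might expect that contaminating fewer rows can only help. We show that this is false. In the regime and for the class of laws described in the abstract, we obtain:

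- the sharp threshold for the augmented RE condition with $m$ contaminated rows (Theorem 1);
- the order of the best RE constant below that threshold (Theorems 1 and 2);
- sharp thresholds for matrix parameters with sparse columns, whose total sparsity may far exceed $n$ (Theorem 3, which needs two further size conditions when the design is contaminated).

Nothing here contradicts the theorems of [16]. Our results locate where the independence of $s$ and $o$ ends.

Later work improved the constants of [16] and covered sub-Gaussian designs [6, 15], still for identically distributed rows. For $o$ contaminated rows with bounded entries, the best sufficient condition we know is $(so+o^2)\log(np)\lesssim n$ [6, Section 5]. Precise recovery bounds for a fixed signal and a clean design are given in [8].

Two quantities in our thresholds have appeared elsewhere. The number $\varepsilon_1\approx0.239$ is the breakdown fraction of $\ell_1$ regression with a clean Gaussian design [7, 11]. The scale $n/\sqrt s$ is, up to logarithms, the number of arbitrary outliers handled by the trimming method of [5]. That paper also shows that convex methods can fail at support recovery against an adversary. To our knowledge, the sharp thresholds below and the non-monotonicity in $m$ are new.

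## 2 Notations and definitions

For a matrix $A$, we write $\|A\|_{1,1}$ for the entrywise $\ell_1$-norm, $\|A\|_{2,2}$ for the Frobenius norm, and $\|A\|_{2,1}$ for the sum of the Euclidean norms of its rows. The subscript in $A_O$ selects rows, and $X^{(n)}=X/\sqrt n$. A support $\mathcal J=\{J_j\}_{j\in[p]}$ lists the positions kept in each column. Its size is $\sum_j|J_j|$, and $B_{\mathcal J}$ is $B$ with all other entries set to zero.

The variable $Z$ is standard normal, $g$ is a standard normal vector, and $\nu=\mathbb E|Z|=\sqrt{2/\pi}$. We set $x/0=\infty$ for $x>0$. The integers $s,o,k$ are positive, $p\ge2$, and $c\ge1$ is fixed.

**Definition 1 (vectors, [16]).** The constant $\kappa_{s,o}(M,\gamma)$ is the minimum of $\|Mb-\theta\|_2/\|[b;\theta]\|_2$ over the nonzero pairs that satisfy
$$\gamma\|b_{S^c}\|_1+\|\theta_{O^c}\|_1\le c\,(\gamma\|b_S\|_1+\|\theta_O\|_1)$$
for some sets with $|S|=s$ and $|O|=o$.

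**Definition 2 (matrices, [16]).** The constant $\kappa_{\mathcal J,O}(M,\gamma)$ is the minimum of $\|MB-\Theta\|_{2,2}/(\|B\|_{2,2}\vee\|\Theta\|_{2,2})$ over the nonzero $[B;\Theta]\in\mathbb R^{(p+n)\times p}$ that satisfy
$$\gamma\|B_{\mathcal J^c}\|_{1,1}+\|\Theta_{O^c}\|_{2,1}\le c\,(\gamma\|B_{\mathcal J}\|_{1,1}+\|\Theta_O\|_{2,1}).$$

The augmented RE condition *holds* if the relevant constant is positive and *fails* if it is zero.

Section 3 recalls two applications. Section 4 states the results and Section 5 applies them. Section 6 gives the general inequalities behind them, and Section 7 explains the method. Complete proofs follow the references.

## 3 Motivating examples

**Example 1 (Robust Lasso).** One observes $y=X^{(n)}b^*-\theta^*+\text{noise}$, where $b^*$ is $s$-sparse and $\theta^*$ is $o$-sparse. The risk bounds of [13] depend on $\kappa_{s,o}$. For $c=1$, positivity of $\kappa_{s,o}$ is the null space property: minimizing $\gamma\|b\|_1+\|\theta\|_1$ recovers every such pair from noiseless data. If the faulty observations have both their labels and their features altered, then $m=o$.

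**Example 2 (Precision matrices).** The estimator of Balmand and Dalalyan [1] is analyzed under Definition 2, with $\gamma=1$ and $c=2$. Here $O$ is the set of contaminated rows and $\mathcal J$ is the support of the precision matrix. This support contains the diagonal, so $s\ge p$ even if every column is very sparse. A condition of the form $s\log p\lesssim n$ therefore excludes $p>n$.

## 4 Main results

Fix $\varrho_0\ge1$, $\varrho>0$ and $\tau\ge0$.

**Assumption 1 (Partial Gaussian contamination).** We have $X=Y+E$, where $Y$ has i.i.d. $\mathcal N_p(0,\Sigma)$ rows. The rows of $E$ in a fixed set $I$ of size $m\in\{0,\dots,n\}$ are i.i.d. $\mathcal N_p(\mu_E,\Sigma_E)$ and independent of $Y$. Its other rows are zero. The law is *admissible* if
$$\Sigma\succeq I_p,\qquad \max_j\Sigma_{jj}\le\varrho_0^2,\qquad \max_j(\Sigma_E)_{jj}\le\varrho^2,\qquad\|\mu_E\|_\infty\le\tau .$$

For a random variable $V$ and $\varepsilon>0$, put
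$$\Phi_\varepsilon(V)=(1+c)\min_{t\ge0}\{\varepsilon t+\mathbb E(|V|-t)_+\}-\mathbb E|V|.$$
This is $c$ times the $L^1$ mass of the top $\varepsilon$-fraction of $|V|$, minus the remaining mass. Our thresholds are expressed through
$$\Lambda=m\max_{|u|\le\tau,\ 0\le v\le\varrho}\Phi_{o/m}(u+vZ),$$
with $\Lambda=0$ if $m=0$.

Define $t_\varepsilon\ge0$ by $\mathbb P(|Z|>t_\varepsilon)=\varepsilon\wedge1$, and let $d(\varepsilon)=(1+c)e^{-t_\varepsilon^2/2}-1$. This function changes sign at
$$\varepsilon_c=\mathbb P\big(|Z|>\sqrt{2\log(1+c)}\big).$$
For instance, $\varepsilon_1\approx0.239$, $\varepsilon_2\approx0.138$ and $\varepsilon_3\approx0.096$. Lemma 1 below shows that $\Lambda>0$ exactly when $0<m<o/\varepsilon_c$, whatever $\tau$ is. For $\tau=0$ it gives
$$\Lambda=\nu\varrho\,m\,d(o/m)_+,\qquad\text{so that }\Lambda=c\nu\varrho m\text{ when }m\le o. \tag{1}$$

Throughout, $\eta\in(0,1)$ is an arbitrary tolerance. Constants $C$ depend only on $c,\varrho_0,\varrho,\tau$. The constants $C_\eta$ and the sufficiently small constant $a>0$ may also depend on $\eta$. "With high probability" means with probability at least $1-C/p$. We work in the regime
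$$\max\{n/p,\ o/n,\ k\log p/n\}\le a. \tag{$R_k$}$$

**Theorem 1 (The vector case).** *Suppose Assumption 1 and $(R_s)$ hold.*

*(i) If $(1+c)\Lambda\sqrt s\le(1-\eta)\nu n$, set $\gamma=(1-\eta/2)\nu\sqrt{n/s}/(1+c)$. For every admissible law, with high probability,*
$$\kappa_{s,o}(X^{(n)},\gamma)\ge C_\eta^{-1}\Big(1\wedge\sqrt{\tfrac n{ms}}\Big).$$

*(ii) If $(1+c)\Lambda\sqrt s\ge(1+\eta)\nu n$, there is an admissible law with $\Sigma=I_p$ for which, with high probability, $\kappa_{s,o}(X^{(n)},\gamma)=0$ for all $\gamma>0$.*

The next theorem completes the determination of the best constant below the threshold.

**Theorem 2 (The size of the constant).** *Suppose Assumption 1 and $(R_s)$ hold.*

*(i) If $m>o/\varepsilon_c$, there is a deterministic $\gamma\asymp\sqrt{m\log p/n}$ such that, for every admissible law, with high probability,*
$$\kappa_{s,o}(X^{(n)},\gamma)\ge C^{-1}(\varepsilon_c-o/m).$$
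*This remains true with no restriction on $\mu_E$.*

*(ii) If $\Sigma=I_p$, $\mu_E=0$ and $\Sigma_E=\varrho^2\mathbf 1\mathbf 1^\top$, then with high probability, for all $\gamma>0$,*
$$\kappa_{s,o}(X^{(n)},\gamma)\le C\Big[\Big(1\wedge\sqrt{\tfrac n{ms}}\Big)+(\varepsilon_c-o/m)_+\Big].$$

For matrices, only the sparsity of each column needs to be small compared with $n/\log p$. The total sparsity is limited through its interaction with the outliers.

**Theorem 3 (The matrix case).** *Let $s=kq$ for an integer $q\le p$, and suppose Assumption 1 and $(R_k)$ hold. Consider either of the following settings.*

- *(A) $m=0$ and $\Sigma=I_p$. Put $\Lambda_*=c\sqrt{2o\log(p/n)}$.*
- *(B) All admissible laws, with $k\le as$ and $os\log p\le an^2$. Put $\Lambda_*=\Lambda$.*

*Below, $|O|=o$, and $\mathcal J$ has size $s$ with $\max_j|J_j|\le k$.*

*(i) If $c\Lambda_*\sqrt s\le(1-\eta)\nu n$, set $\gamma=(1-\eta/2)\nu\sqrt{n/s}/c$. For every law in the setting, with high probability,*
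$$\min_{\mathcal J,O}\kappa_{\mathcal J,O}(X^{(n)},\gamma)\ge C_\eta^{-1}\Big(1\wedge\sqrt{\tfrac n{s(m+\log p)}}\Big).$$

*(ii) If $c\Lambda_*\sqrt s\ge(1+\eta)\nu n$, then for some law in the setting, with high probability, this minimum is zero for all $\gamma>0$.*

*(iii) If $c\Lambda_*\sqrt s\ge(1+\eta)n$ and $m\le o$, then for that law, any fixed $\mathcal J$ and any fixed $O\supseteq I$, with high probability $\kappa_{\mathcal J,O}(X^{(n)},\gamma)=0$ for all $\gamma>0$.*

In setting (A), the threshold $c\Lambda_*\sqrt s=\nu n$ reads $\pi c^4os\log(p/n)=n^2$. We do not claim that the lower bound on the constant in (i) is optimal.

We now let $m$ vary in the vector case. Let $\kappa^*(m)$ be the supremum of the $\kappa\ge0$ for which some deterministic $\gamma$ gives $\kappa_{s,o}(X^{(n)},\gamma)\ge\kappa$ with probability at least $1/2$ under every admissible law.

**Corollary 1 (The condition is lost and then recovered).** *Suppose $\tau=0$, $(R_s)$ holds and $o\sqrt s\ge n/a$. Put*
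$$m_1=\frac n{c(1+c)\varrho\sqrt s},\qquad m_2=\frac o{\varepsilon_c}.$$
*Then, with implied constants depending only on $c,\varrho_0,\varrho,\eta$,*
$$\kappa^*(m)\ \begin{cases}\asymp 1\wedge\sqrt{n/(ms)}&\text{if } m\le(1-\eta)m_1,\\ =0&\text{if }(1+\eta)m_1\le m\le(1-\eta)m_2,\\ \asymp1&\text{if }(1+\eta)m_2\le m\le n.\end{cases}$$

*Proof.* For small $a$ we have $2m_1\le o$. The first line then follows from (1), Theorem 1(i) and Theorem 2(ii). The third line follows from Theorem 2.

For the second line, $d$ is concave by Lemma 1, so $m\mapsto m\,d(o/m)$ is concave. It therefore suffices to check the hypothesis of Theorem 1(ii) at the two endpoints. At the left endpoint it is an equality. At the right endpoint $\Lambda\ge o/C_\eta$, which is enough because $o\sqrt s\ge n/a$. ∎

## 5 Consequences in robust estimation

### 5.1 The Robust Lasso

Take $m=o$ and $\tau=0$, under $(R_s)$. The number of Gaussian outliers compatible with the augmented RE condition is, up to the factor $1\pm\eta$,
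$$o=\frac n{c(1+c)\varrho\sqrt s}.$$
In particular, $n/(2\varrho\sqrt s)$ is the sharp limit for uniform exact recovery in Example 1. The result of [16] for deterministic corruption does not cover this situation. It needs $E^{(n)}$ to have small operator norm, whereas that norm is of order $\sqrt{op/n}$ in our example.

Our results also explain both terms in the condition $(so+o^2)\log(np)\lesssim n$ of [6]. By Theorem 2(ii), an RE constant of order one requires $so\lesssim n$. By (11) below, the condition fails for $\gamma=1$ once $o\ge C(\sqrt n+\log p)$. The larger $\gamma$ of Theorem 1 removes the second obstruction, but no $\gamma$ removes the first.

It is suggested in [16] that conspicuous outliers be discarded first. When $s^2\ll p$, no rule that examines one row at a time and retains a fixed share of the clean data can improve the order $n/\sqrt s$.

**Proposition 1.** *Let $\psi:\mathbb R^p\to[0,1]$ be measurable, with $\mathbb E\psi(g)\ge\eta$. Suppose $m=o\le an$, $s^2\le ap$ and $\varrho o\sqrt s\ge(1+\eta)n$. There is a set $S$ of size $s$ such that, for $\Sigma=I_p$, $\mu_E=0$ and $\Sigma_E=\varrho^2\mathbf 1_S\mathbf 1_S^\top$, with probability at least $1-C_\eta/o$,*
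$$\sum_{i\in I}\psi(X_i)|X_i^\top\mathbf 1_S|>\sum_{i\notin I}\psi(X_i)|X_i^\top\mathbf 1_S|. \tag{2}$$

On this event the reweighted design fails the augmented RE condition for every $\gamma$, and the estimator itself breaks down. To see the latter, let $\hat b$ minimize
$$\sum_i\psi(X_i)\,\ell(y_i-X_i^\top b)+\mathrm{pen}(b),$$
where $\ell(x)-|x|$ is bounded and $\mathrm{pen}\ge\mathrm{pen}(0)$. This includes the Robust Lasso, which corresponds to Huber's loss.

Take $b^*=t\mathbf 1_S$, with $y_i=X_i^\top b^*+\text{noise}$ outside $I$ and $y_i=0$ on $I$. Comparing the objective at $\hat b$ and at $0$ shows that $\sum_i\psi(X_i)|X_i^\top(\hat b-b^*)|$ is at least $t$ times the gap in (2), minus a term independent of $t$. The error is thus unbounded as $t\to\infty$. Procedures that compare several rows are not covered by this argument.

### 5.2 Precision matrices

Under $(R_1)$, apply Theorem 3(iii) to the diagonal support. Enlarging a support only enlarges the cone. Hence, even for $E=0$, the condition of Example 2 fails for every $\gamma$ once
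$$2c^4\,op\log(p/n)\ge(1+\eta)^2n^2.$$
For $p\ge n^2$, this already happens with $o=1$.

In the opposite regime $p\log p\le n$, take $m=o$ and the law of Theorem 2(ii). Put the vector $b_p$ of (10) below in a single column. Its cone inequality with $\gamma=1$ and $O=I$ holds once $c\nu\varrho o\sqrt p\ge Cn$. So $Cn/\sqrt p$ Gaussian outliers make the condition fail for every $\mathcal J$.

## 6 General versions of the main theorems

For a vector $z$, define
$$G_r(z)=\min_{|A|\le r}\big(\|z_{A^c}\|_1-c\|z_A\|_1\big).$$
For $c=1$, its sign is the classical criterion for breakdown of $\ell_1$ regression [9]. Also write
$$\sigma(b)=\|\Sigma^{1/2}b\|_2,\qquad\zeta(b)=\sqrt{\log p}\,\|b\|_1,\qquad|b|_E=\frac{|\mu_E^\top b|}\tau\vee\frac{\|\Sigma_E^{1/2}b\|_2}\varrho,$$
omitting the first term of $|b|_E$ if $\tau=0$. For admissible laws, $\sigma(b)\ge\|b\|_2$ and $|b|_E\le\|b\|_1$.

The following result requires no relation between the dimensions.

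**Theorem 4.** *Let the law be admissible and $o\le n$. There are deterministic weights $\omega_i\in[0,1]$ such that, with high probability, for all $b\in\mathbb R^p$ and $|O|=o$,*
$$\sum_i\omega_i|(Xb)_i|\ge(\nu n-C\sqrt{on})\,\sigma(b)-C\sqrt n\,\zeta(b), \tag{3}$$
$$\sum_i(1-\omega_i)|(Xb)_i|-(1+c)\|(Xb)_O\|_1\ge-\Lambda|b|_E-Co\,\sigma(b)-C\sqrt o\,\zeta(b), \tag{4}$$
$$G_o(X_Ib)+\|X_{I^c}b\|_1\le(\nu n+Cm)\sigma(b)-m\Phi_{o/m}\big(\mu_E^\top b+\|\Sigma_E^{1/2}b\|_2Z\big)+C\sqrt n\,\zeta(b). \tag{5}$$

## 7 Outline of the proofs

Consider a flat $s$-sparse unit vector $b$. The clean entries of $Xb$ have size one, while strongly correlated contamination produces entries of size $\sqrt s$. The worst set $O$ therefore lies among the contaminated rows, and the relevant fraction of outliers is $o/m$ instead of $o/n$.

If $o/m<\varepsilon_c$, the contaminated rows outside $O$ outweigh those inside it. Otherwise there is an excess of $\Lambda\sqrt s$, which the clean mass $\nu n$ must absorb.

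Write $\lambda=\gamma\sqrt n$. The flat vector imposes $(\Lambda+c\lambda)\sqrt s<\nu n$. A dense vector in the kernel of $Y$ imposes $\lambda>\Lambda$. These requirements become incompatible at the threshold of Theorem 1. For the converse, we control the empirical law of $Xb$ on each block of rows, uniformly in $b$.

For matrices, (3) and (4) are transferred in different ways. We apply (3) column by column, with weights adapted to $\mathcal J$. We apply (4) to $b=Bg$ and average over $g$. This separation is what allows $s\log p$ to exceed $n$.

## References

[1] S. Balmand and A. S. Dalalyan. Convex programming approach to robust estimation of a multivariate Gaussian model. arXiv:1512.04734, 2015.

[2] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 2002.

[3] D. Bartl and S. Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.

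[4] E. Candès and P. Randall. Highly robust error correction by convex programming. *IEEE Trans. Inform. Theory* 54, 2008.

[5] Y. Chen, C. Caramanis and S. Mannor. Robust sparse regression under adversarial corruption. *ICML*, 2013.

[6] A. S. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. *NeurIPS*, 2019.

[7] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

[8] R. Foygel and L. Mackey. Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inform. Theory* 60, 2014.

[9] X. He, J. Jurečková, R. Koenker and S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica* 58, 1990.

[10] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

[11] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.

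[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] N. H. Nguyen and T. D. Tran. Robust Lasso with missing and grossly corrupted observations. *IEEE Trans. Inform. Theory* 59, 2013.

[14] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200, 2006.

[15] P. Thompson. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750, 2020.

[16] P. Thompson and A. S. Dalalyan. Restricted eigenvalue property for corrupted Gaussian designs. arXiv:1805.08020, 2018.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10, 2010.

## 8 Proof of Theorems 1–4

### 8.1 Preliminaries

We multiply $\theta$ and $\Theta$ by $\sqrt n$ and put $\lambda=\gamma\sqrt n$. Then $\kappa_{s,o}$ is the minimum of $\|Xb-\theta\|_2/(n\|b\|_2^2+\|\theta\|_2^2)^{1/2}$ subject to
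$$G_o(\theta)+\lambda G_s(b)\le0. \tag{6}$$
Note that $G_s(b)\ge\|b\|_1-(1+c)\sqrt s\,\sigma(b)$.

The function $G_o$ is $c$-Lipschitz for the $\ell_1$-norm, and
$$G_o(z_I)+G_o(z_{I^c})\le G_o(z)\le G_o(z_I)+\|z_{I^c}\|_1. \tag{7}$$
If $L_z$ is the empirical law of $z\in\mathbb R^N$, then $G_o(z)=-N\Phi_{o/N}(L_z)$. The functional $\Phi_\varepsilon$ is positively homogeneous and $(2+c)$-Lipschitz for the Wasserstein distance $W_1$.

We use three lemmas, proved in the Appendix.

**Lemma 1 (The centered Gaussian is extremal).** *For $V=u+vZ$ we have $\Phi_\varepsilon(V)\le d(\varepsilon)\mathbb E|V|$, with equality if $u=0$. The function $d$ is concave, and $\varepsilon_c-\varepsilon\le-d(\varepsilon)\le(\varepsilon_c-\varepsilon)/\varepsilon_c$ for $\varepsilon\le\varepsilon_c$.*

For a nonempty block $D\in\{I,I^c\}$ of size $N$, let $V_D(b)$ have the common law of the entries of $X_Db$. Put $e_D(b)=\mathbb E|V_D(b)|$. Then $e_I(b)\ge\nu\sigma(b)=e_{I^c}(b)$.

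**Lemma 2 (Uniform control of the blocks).** *With high probability, for each nonempty block and all $b$,*
$$\begin{aligned}
\big|\|X_Db\|_1-Ne_D(b)\big|&\le C\sqrt N\zeta(b),\\
\big|G_o(X_Db)+N\Phi_{o/N}(V_D(b))\big|&\le C\sqrt N\zeta(b),\\
\|X_Db\|_2&\le3\sqrt Ne_D(b)+C\zeta(b).
\end{aligned}\tag{8}$$
*No bound on $\mu_E$ is needed.*

We work on this event from now on. For admissible laws, the last line of (8) gives
$$\|Xb\|_2\le C\big(\sqrt n\,\sigma(b)+\sqrt{m+\log p}\,\|b\|_1\big). \tag{9}$$

**Lemma 3 (Standard Gaussian matrices).** *Let $\Sigma=I_p$ and $\beta\in(0,1/4)$. Put $\vartheta=\sqrt{2\log(p/n)}$ and $|b|_*=\vartheta\|b\|_1+\beta\sqrt n\|b\|_2$. Suppose $(R_1)$ holds with $a$ small in terms of $\beta$. With high probability, for all $b$ and $|O|=o$,*
$$\|(Yb)_O\|_2\le(1+2\beta)|b|_*,\qquad\|(Yb)_{O^c}\|_1\ge\nu n\|b\|_2-C\sqrt n\,|b|_*,$$
*where $C$ is absolute. Moreover, every $z\in\mathbb R^n$ equals $Yh$ for some $h$ with $\|h\|_1\le\|z\|_2/((1-3\beta)\vartheta)$.*

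### 8.2 Proof of Theorem 4

Set $\alpha_D=1\wedge3(1+c)\sqrt{o/N}$, and $\omega_i=1-\alpha_D$ for $i\in D$. Since $\alpha_DN\le C\sqrt{on}$, the first line of (8) gives (3).

Block $D$ contributes $\alpha_D\|X_Db\|_1-(1+c)\|(Xb)_{O\cap D}\|_1$ to the left side of (4). If $\alpha_D<1$, this is at least
$$\alpha_D(Ne_D-C\sqrt N\zeta)-(1+c)\sqrt o\,(3\sqrt Ne_D+C\zeta)\ge-C\sqrt o\,\zeta .$$

If $\alpha_D=1$, then $N\le Co$, and the contribution is at least
$$G_o(X_Db)\ge-N\Phi_{o/N}(V_D)-C\sqrt o\,\zeta.$$
For $D=I^c$ we have $\Phi_{o/N}(V_D)\le c\sigma(b)$. For $D=I$, the law of $V_I$ is within $W_1$-distance $\sigma(b)$ of that of $V=\mu_E^\top b+\|\Sigma_E^{1/2}b\|_2Z$. By homogeneity, $m\Phi_{o/m}(V)\le\Lambda|b|_E$. This proves (4).

The same comparison of $V_I$ with $V$, together with the first two lines of (8), proves (5). ∎

### 8.3 The least favorable law

Let $(u,v)$ attain the maximum defining $\Lambda$. Take $\Sigma=I_p$, $\mu_E=u\mathbf 1$ and $\Sigma_E=v^2\mathbf 1\mathbf 1^\top$. Then $E=\xi\mathbf 1^\top$, where the $\xi_i$ are independent copies of $u+vZ$ on $I$ and vanish elsewhere.

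Let $b_\ell$ have $\ell$ entries equal to $\ell^{-1/2}$ and the rest zero. By (5) and (7), for all $\ell\le p$,
$$G_o(Xb_\ell)\le G_o(X_Ib_\ell)+\|X_{I^c}b_\ell\|_1\le\nu n+Cm-\Lambda\sqrt\ell+C\sqrt{\ell n\log p}. \tag{10}$$

Now assume $(R_1)$, and let $h$ be the orthogonal projection of $\mathbf 1$ onto $\ker Y$. With high probability, $\|Y\mathbf 1\|_2\le2\sqrt{np}$ and the $n$-th singular value of $Y$ is at least $\sqrt p-2\sqrt n\ge\sqrt p/2$. Hence $\|\mathbf 1-h\|_2^2\le16n$ and $\|h\|_2^2\ge p-16n$.

We have $Xh=\|h\|_2^2\,\xi$ and $\|h\|_1\le\sqrt p\|h\|_2$. Gaussian concentration for the function $f_1$ in the proof of Lemma 2 gives $G_o(\xi)\le-\Lambda+C\sqrt{m\log p}$ with high probability. Therefore
$$G_o(Xh)+\lambda\|h\|_1\le0\quad\text{whenever}\quad\lambda\le\sqrt{1-16n/p}\,\big(\Lambda-C\sqrt{m\log p}\big). \tag{11}$$
If $m\le o$, the minimum in $G_o(Xh)$ is attained by every $O\supseteq I$ of size $o$.

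### 8.4 The vector case

*Proof of Theorem 1(i).* Put $\lambda_0=\nu n/((1+c)\sqrt s)$. Then $\Lambda\le(1-\eta)\lambda_0$, $\lambda=(1-\eta/2)\lambda_0$ and $\sqrt{n\log p}\le C\sqrt a\,\lambda_0$. Adding (3) and (4) gives, for small $a$,
$$G_o(Xb)\ge(1-\eta/4)\nu n\sigma(b)-(1-3\eta/4)\lambda_0\|b\|_1 .$$
Also $\lambda G_s(b)\ge\lambda\|b\|_1-(1-\eta/2)\nu n\sigma(b)$. If $(b,\theta)$ satisfies (6) and $r=Xb-\theta$, it follows that
$$c\sqrt n\|r\|_2\ge G_o(Xb)+\lambda G_s(b)\ge\tfrac\eta4\big(\nu n\sigma(b)+\lambda_0\|b\|_1\big).$$
Thus $\sqrt n\,\sigma(b)+\sqrt{n/s}\,\|b\|_1\le C_\eta\|r\|_2$. By (9),
$$\|\theta\|_2\le\|r\|_2+\|Xb\|_2\le C_\eta\big(1+\sqrt{ms/n}\big)\|r\|_2.$$
These two bounds prove the claim. ∎

*Proof of Theorem 1(ii).* Use the law of Section 8.3. Since $\Lambda>0$, we have $m<o/\varepsilon_c\le Can$. Moreover, $\sqrt{n\log p}\le\sqrt a\,n/\sqrt s\le C\sqrt a\,\Lambda$.

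If $\lambda\le(1-\eta/4)\Lambda$, then $(h,Xh)$ satisfies (6), by (11). Otherwise $(\Lambda+c\lambda)\sqrt s\ge(1+\eta/2)\nu n$, and (10) yields
$$G_o(Xb_s)+\lambda G_s(b_s)\le(1+C\sqrt a)\nu n-(\Lambda+c\lambda)\sqrt s<0 .$$
In both cases a nonzero pair $(b,Xb)$ satisfies (6). ∎

*Proof of Theorem 2(i).* Put $\delta=\varepsilon_c-o/m>0$ and $r=Xb-\theta$. Lemmas 1 and 2 give
$$G_o(\theta_I)\ge\delta me_I-C\sqrt m\,(\zeta+\|r\|_2).$$
Let $K=12(1+c)/\nu$ and $\alpha=1\wedge K\sqrt{m/n}$. Since $o\le m$, (8) also gives
$$\begin{aligned}G_o(\theta_{I^c})&\ge\alpha\|\theta_{I^c}\|_1-(1+c)\sqrt o\,\|\theta_{I^c}\|_2\\&\ge\big[\alpha\nu(n-m)-3(1+c)\sqrt{on}\big]\sigma-C\sqrt m\,(\zeta+\|r\|_2).\end{aligned}$$

Take $a\le K^{-2}$, so that $\sqrt{on}\le\alpha n/K$. If $m\le n/2$, the bracket is at least $\alpha\nu n/4\ge\nu\sqrt{mn}/4$. If $m>n/2$, the bracket is at least $-C\sqrt a\,n$, while $\delta\ge\varepsilon_c/2$ gives $\delta me_I/2\ge\varepsilon_c\nu n\sigma/8$. In both cases (7) yields a constant $C_1$ with
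$$G_o(\theta)\ge C_1^{-1}\big(\delta me_I+\sqrt{mn}\,\sigma\big)-C_1\sqrt m\,(\zeta+\|r\|_2).$$

Choose $\lambda=2C_1\sqrt{m\log p}$. Then $\lambda G_s(b)\ge2C_1\sqrt m\,\zeta-C\sqrt{amn}\,\sigma$. Under (6), and for small $a$, we obtain
$$\delta\sqrt m\,e_I+\sqrt n\,\sigma+\zeta\le C\|r\|_2 .$$
The last line of (8) now gives $\|Xb\|_2\le C\|r\|_2/\delta$. Hence $\sqrt n\|b\|_2+\|\theta\|_2\le C\|r\|_2/\delta$. No bound on $\mu_E$ was used. ∎

*Proof of Theorem 2(ii).* Taking $b=0$ and a coordinate vector $\theta$ shows that $\kappa_{s,o}\le1$. We may therefore assume $ms\ge n$. Put $\rho=\sqrt{n/(ms)}+(\varepsilon_c-o/m)_+$, $z=Xb_s$ and $v=\sqrt{1+\varrho^2s}$. Lemmas 1 and 2 give
$$\|z_I\|_1\ge\nu mv/2,\qquad G_o(z_I)\le C\rho\,mv,\qquad\|z_{I^c}\|_2\le C\sqrt n .$$

Let $A\subset I$ index the $o\wedge m$ entries of $z_I$ of largest absolute value. If $G_o(z_I)\le0$, set $t=0$. Otherwise $\|z_{I\setminus A}\|_1\ge\|z_I\|_1/2$, and we set $t=G_o(z_I)/\|z_{I\setminus A}\|_1\le1\wedge C\rho$.

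The vector $\theta=z_A+(1-t)z_{I\setminus A}$ has $G_o(\theta)\le0$. So $(b_s,\theta)$ satisfies (6) for every $\lambda$. If $t>1/2$, then $\rho\ge1/(2C)$ and the bound $\kappa_{s,o}\le1$ suffices. Otherwise
$$\kappa_{s,o}\le\frac{\|z-\theta\|_2}{\|\theta\|_2}\le\frac{2\|z_{I^c}\|_2}{\|z_I\|_2}+2t\le C\rho,$$
where we used $\|z_I\|_2\ge\|z_I\|_1/\sqrt m$. ∎

### 8.5 The matrix case

Write $\sigma(B)=\|\Sigma^{1/2}B\|_{2,2}$, let $B_j$ be the columns of $B$, and put
$$\Gamma(B)=\|(XB)_{O^c}\|_{2,1}-c\|(XB)_O\|_{2,1},\qquad H(B)=\Gamma(B)+\lambda\big(\|B_{\mathcal J^c}\|_{1,1}-c\|B_{\mathcal J}\|_{1,1}\big).$$
If $H(B)\le0$ for some $B\ne0$, then $\kappa_{\mathcal J,O}=0$. In the other direction, every $(B,\Theta)$ in the cone satisfies $H(B)\le c\sqrt n\|XB-\Theta\|_{2,2}$.

*Proof of Theorem 3(i).* Put $\lambda_0=\nu n/(c\sqrt s)$, so that $\Lambda_*\le(1-\eta)\lambda_0$ and $\lambda=(1-\eta/2)\lambda_0$.

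In setting (B), use the weights of Theorem 4. In setting (A), use $\omega=\mathbf 1_{O^c}$. Inequality (3) holds for these weights as well, by (8) and $\|(Yb)_O\|_1\le\sqrt o\|Yb\|_2$.

Let $P=\sum_i\omega_i\|(XB)_i\|_2$. For every nonnegative unit vector $x$, the Cauchy–Schwarz inequality gives
$$P\ge\sum_jx_j\sum_i\omega_i|(XB_j)_i| . \tag{12}$$
Apply (3) to each column, first with $x_j=\sqrt{|J_j|/s}\le\sqrt{k/s}$ and then with $x_j=\sigma(B_j)/\sigma(B)$. This gives
$$P\ge c\lambda_0\big(\|B_{\mathcal J}\|_{1,1}-C\sqrt a\|B\|_{1,1}\big), \tag{13}$$
$$n\sigma(B)\le C\big(P+\sqrt{n\log p}\,\|B\|_{1,1}\big). \tag{14}$$

We claim that in both settings
$$\Gamma(B)\ge(1-\tfrac\eta8)P-(1-\tfrac{3\eta}4)\lambda_0\|B_{\mathcal J^c}\|_{1,1}-\tfrac\eta{16}\lambda_0\|B\|_{1,1}. \tag{15}$$

*Setting (A).* Let $Q=(\sum_j|B_j|_*^2)^{1/2}$. For small $a$ we have $\vartheta\sqrt k\le\beta\sqrt n$, so
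$$Q\le\vartheta\|B_{\mathcal J^c}\|_{1,1}+2\beta\sqrt n\|B\|_{2,2}.$$
Lemma 3 and (12), with $x_j=\|B_j\|_2/\|B\|_{2,2}$, give $\nu n\|B\|_{2,2}\le P+C\sqrt n\,Q$. For small $\beta$, these inequalities imply
$$Q\le(1+C\beta)\vartheta\|B_{\mathcal J^c}\|_{1,1}+C\beta P/\sqrt n.$$
Lemma 3 also gives $\|(YB)_O\|_{2,1}\le\sqrt o\,\|(YB)_O\|_{2,2}\le(1+2\beta)\sqrt o\,Q$. Hence
$$\Gamma(B)\ge(1-C\beta)P-(1+C\beta)\Lambda_*\|B_{\mathcal J^c}\|_{1,1}.$$
Choosing $\beta$ small in terms of $\eta$ proves (15).

*Setting (B).* For an independent $g$, we have $\mathbb E_g|(XBg)_i|=\nu\|(XB)_i\|_2$, $\mathbb E\|Bg\|_1\le\nu\|B\|_{1,1}$ and $\mathbb E\sigma(Bg)\le\sigma(B)$. Furthermore,
$$\mathbb E|B_{\mathcal J}g|_E^2\le2\sum_j\|(B_{\mathcal J})_j\|_1^2\le2k\|B\|_{2,2}^2.$$
Since $|\cdot|_E$ is a seminorm, $\mathbb E|Bg|_E\le\nu\|B_{\mathcal J^c}\|_{1,1}+\sqrt{2k}\,\sigma(B)$. Apply (4) to $b=Bg$, average, and divide by $\nu$:
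$$\Gamma(B)\ge P-\Lambda\|B_{\mathcal J^c}\|_{1,1}-C(\Lambda\sqrt k+o)\sigma(B)-C\sqrt{o\log p}\,\|B\|_{1,1}.$$
The hypotheses give
$$\frac{\Lambda\sqrt k+o}n\le C\sqrt a,\qquad\Lambda\sqrt{\frac{k\log p}n}\le\sqrt a\,\lambda_0,\qquad o\sqrt{\frac{\log p}n}\le\sqrt{o\log p}\le C\sqrt a\,\lambda_0.$$
By (14), the last two terms in the bound on $\Gamma(B)$ total at most $C\sqrt a\,(P+\lambda_0\|B\|_{1,1})$ in absolute value. This proves (15).

*Conclusion.* In (15), bound the part $(1-\eta/4)P$ from below by (13). For small $a$ this gives
$$H(B)\ge\tfrac\eta8\big(P+\lambda_0\|B\|_{1,1}\big).$$
Let $(B,\Theta)$ be in the cone, and let $r=\|XB-\Theta\|_{2,2}$. Then $P\le C_\eta\sqrt n\,r$ and $\|B\|_{1,1}\le C_\eta\sqrt{s/n}\,r$. Inequality (14), together with (9) applied to each column, yields
$$\sqrt n\|B\|_{2,2}+\|\Theta\|_{2,2}\le C_\eta\Big(1+\sqrt{s(m+\log p)/n}\Big)r .$$
This is the stated bound. ∎

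*Proof of Theorem 3(ii) and (iii).* In setting (B), use the law of Section 8.3. There $m\le Co$, so $\sqrt{m\log p}\le C\sqrt a\,n/\sqrt s\le C\sqrt a\,\Lambda$.

Suppose first that $\lambda\le(1-\eta/4)\Lambda_*$, and let $B$ have a single nonzero column $h$.

- In setting (B), take $h$ from (11).
- In setting (A), use Lemma 3 with $\beta=\eta/12$ to solve $Yh=\mathbf 1_O$. Then $\lambda\|h\|_1\le co$.

In either case $H(B)\le0$ for every $\mathcal J$ and a suitable $O$. If $m\le o$, every $O\supseteq I$ works.

Suppose next that $\lambda>(1-\eta/4)\Lambda_*$. For (ii), we have $c\lambda\sqrt s\ge(1+\eta/2)\nu n$. Let $B$ have $q$ columns equal to $b_k$ and the rest zero, and let $\mathcal J$ be its support. By (8) in setting (A) and (10) in setting (B), $G_o(Xb_k)\le(1+C\sqrt a)\nu n$. For the minimizing $O$,
$$H(B)=\sqrt q\,\big(G_o(Xb_k)-c\lambda\sqrt s\big)<0.$$

For (iii), we have $c\lambda\sqrt s\ge(1+\eta/2)n$. Let $B$ be the indicator matrix of $\mathcal J$. Gaussian concentration gives $\|YB\|_{2,2}\le\sqrt s(\sqrt n+\sqrt{2\log p})$ with high probability. Since $O\supseteq I$,
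$$H(B)\le\sqrt n\,\|YB\|_{2,2}-c\lambda s<0.$$
This completes the proof. ∎

## 9 Appendix

*Proof of Lemma 1.* Write $T_\varepsilon(V)=\min_{t\ge0}\{\varepsilon t+\mathbb E(|V|-t)_+\}$. For $V=Z$, the minimum is attained at $t_\varepsilon$ and equals $\nu e^{-t_\varepsilon^2/2}$. This gives the equality case.

As a minimum of affine functions, $T_\varepsilon(Z)$ is concave in $\varepsilon$, and its derivative is $t_\varepsilon$. The bounds on $d$ follow from concavity, $d(0+)=-1$, $d(\varepsilon_c)=0$ and $d'(\varepsilon_c)=(1+c)t_{\varepsilon_c}/\nu\ge1$.

For $V\ne0$, put $U=\nu|V|/\mathbb E|V|$. It remains to show that $\mathbb Ef(U)\le\mathbb Ef(|Z|)$ for each $f(x)=(x-t)_+$. If $v=0$, this is Jensen's inequality. Otherwise we may take $v=1$ and $u\ne0$, so that $r=\mathbb E|V|/\nu>1$.

We use the crossing argument of [10]. On $(0,\infty)$, the logarithm of the ratio of the densities of $U$ and $|Z|$ is
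$$\text{const}-(r^2-1)x^2/2+\log\cosh(urx).$$
This is a concave function of $x^2$ and tends to $-\infty$. So the density of $U$ is the larger one exactly on a bounded interval.

Let $l$ be the affine function that agrees with $f$ at the endpoints of this interval. The product of $f-l$ with the difference of the densities is everywhere nonpositive. Integrating, and using $\mathbb El(U)=\mathbb El(|Z|)$, proves the claim. ∎

For bounded $T\subset\mathbb R^p$, let $w(T)=\mathbb E\sup_{x\in T}|g^\top x|$ and $\operatorname{rad}(T)=\sup_{x\in T}\|x\|_2$. We recall two classical results.

- *Talagrand's comparison inequality* [17, Section 8.6]. If $F_0=0$ and $\|F_x-F_y\|_{\psi_2}\le\|x-y\|_2$ for all $x,y$, then $\sup_T|F_x|\le C(w(T)+t\operatorname{rad}(T))$ with probability at least $1-2e^{-t^2}$.
- *Chevet's inequality* [12, Section 3.3]. For a standard Gaussian matrix $A$,
$$\mathbb E\sup_{u\in U,\,x\in T}u^\top Ax\le\operatorname{rad}(U)w(T)+\operatorname{rad}(T)w(U).$$

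The next lemma follows an argument of Schechtman [14]. Uniform Wasserstein bounds of the kind we derive from it are studied in [3].

**Lemma 4.** *Let $A$ be an $N\times p$ standard Gaussian matrix and let $f:\mathbb R^N\to\mathbb R$ be 1-Lipschitz. Put $F_x=\|x\|_2\,[f(Ax/\|x\|_2)-\mathbb Ef(g)]$ and $F_0=0$. With probability at least $1-2e^{-t^2}$,*
$$\sup_{x\in T}|F_x|\le C(w(T)+t\operatorname{rad}(T)),$$
*where $C$ is absolute.*

*Proof.* For unit vectors $x,y$, the vectors $A(x+y)$ and $A(x-y)$ are independent. Conditionally on the first, $f(Ax)-f(Ay)$ is an odd, $\|x-y\|_2$-Lipschitz function of a standard Gaussian vector. Hence $\|F_x-F_y\|_{\psi_2}\le C\|x-y\|_2$. Gaussian concentration also gives $\|F_x\|_{\psi_2}\le C$.

For $\|x\|_2\ge\|y\|_2>0$, with normalizations $\hat x,\hat y$, write
$$F_x-F_y=(\|x\|_2-\|y\|_2)F_{\hat x}+\|y\|_2(F_{\hat x}-F_{\hat y}).$$
Since $\|y\|_2\|\hat x-\hat y\|_2\le\|x-y\|_2$, Talagrand's inequality applies. ∎

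*Proof of Lemma 2.* Write $X_D=\mathbf 1\mu_D^\top+A\Sigma_D^{1/2}$, where $\mu_D$ and $\Sigma_D$ are the mean and covariance of the rows of the block. Let $T=\{\Sigma_D^{1/2}b:\|b\|_1\le1\}$. Then $\operatorname{rad}(T)\le C$ and $w(T)\le C\sqrt{\log p}$.

The function $f_1(z)=\sqrt N\,W_1(L_z,\mathcal N(0,1))$ is 1-Lipschitz. Since $W_1$ is the $L^1$ distance between distribution functions,
$$\mathbb Ef_1(g)\le\int\sqrt{\mathbb P(Z\le x)\mathbb P(Z>x)}\,dx\le C .$$
Apply Lemma 4 with $t=\sqrt{\log p}$. By homogeneity and translation invariance of $W_1$,
$$N\,W_1\big(L_{X_Db},V_D(b)\big)\le C\sqrt N\zeta(b)\quad\text{for all }b.$$
This implies the first two bounds.

For the third, apply Lemma 4 to the Euclidean norm, and use $\mathbb E|u+vZ|\ge|u|\vee\nu v\ge(|u|+v)/3$. ∎

*Proof of Lemma 3.* Let $T$ be the unit ball of $|\cdot|_*$, so that $\operatorname{rad}(T)\le1/(\beta\sqrt n)$. Split each coordinate of $g$ into its truncation at level $\vartheta$ and a remainder. The remainder has expected squared norm
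$$p\,\mathbb E(|Z|-\vartheta)_+^2\le2pe^{-\vartheta^2/2}/\vartheta^3=2n/\vartheta^3.$$
Hence $w(T)\le1+\sqrt{2/\vartheta^3}/\beta\le1+\beta$ for small $a$.

The set of $o$-sparse unit vectors has width at most $C\sqrt{o\log(en/o)}$. By Chevet's inequality and Gaussian concentration, with high probability,
$$\sup_{b\in T,\,|O|=o}\|(Yb)_O\|_2\le1+\beta+\frac{C\sqrt{o\log(en/o)}+\sqrt{2\log p}}{\beta\sqrt n}\le1+2\beta .$$

Lemma 4 with $f=\|\cdot\|_1/\sqrt n$ gives $\|Yb\|_1\ge\nu n\|b\|_2-C\sqrt n|b|_*$. Subtracting $\|(Yb)_O\|_1\le2\sqrt o|b|_*$ proves the second bound.

The last assertion is the known $\ell_1$-quotient property [18], for which we need the leading constant. Let $\Pi(x)$ be the sum of the $n$ largest values $|x_j|$. As $p/n\to\infty$, we have $(p/n)\mathbb P(|Z|>(1-\beta)\vartheta)\to\infty$. So for small $a$, with probability at least $1-\beta$, at least $n$ coordinates of $g$ exceed $(1-\beta)\vartheta$ in absolute value. Thus $\mathbb E\Pi(g)\ge(1-\beta)^2n\vartheta$.

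Apply Lemma 4 to $Y^\top$, the unit sphere of $\mathbb R^n$ and $f=\Pi/\sqrt n$. With high probability, for all unit $u$,
$$\|Y^\top u\|_\infty\ge\Pi(Y^\top u)/n\ge(1-\beta)^2\vartheta-C\ge(1-3\beta)\vartheta .$$
By duality, the image of the unit $\ell_1$-ball under $Y$ contains the Euclidean ball of radius $(1-3\beta)\vartheta$. ∎

*Proof of Proposition 1.* Draw $S$ uniformly among the sets of size $s$. Put $b=\mathbf 1_S/\sqrt s$ and $\bar\psi=\mathbb E\psi(g)$.

For $\lfloor p/s\rfloor$ disjoint supports, the variables $|g^\top b|-\nu$ are orthogonal and have variance at most one. Bessel's inequality, averaged over a uniformly random family of such supports, gives
$$\mathbb E_S\,\mathbb E\big[\psi(g)|g^\top b|\big]\le\nu\bar\psi+\sqrt{2a}.$$

For fixed $x$, the standard second-moment computation [2] bounds the $\chi^2$-divergence of the law of $g+\varrho x\mathbf 1_S$ from that of $g$ by
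$$\mathbb Ee^{\varrho^2x^2|S\cap S'|}-1\le\exp\big\{(s^2/p)(e^{\varrho^2x^2}-1)\big\}-1,$$
where $S'$ is an independent copy of $S$. Since $0\le\psi\le1$, dominated convergence gives
$$\mathbb E\big[|Z|\,\psi(g+\varrho Z\mathbf 1_S)\big]\ge\nu\bar\psi-\epsilon(a),$$
where $\epsilon(a)\to0$ as $a\to0$, uniformly in $\psi$.

Let $\Delta$ be the difference of the two sides of (2), divided by $\sqrt s$. For small $a$, the hypotheses give
$$\mathbb E_S\,\mathbb E\Delta\ge\varrho o\sqrt s\,(\nu\bar\psi-\epsilon(a))-o-n(\nu\bar\psi+\sqrt{2a})\ge o\sqrt s/C_\eta .$$
Fix an $S$ for which $\mathbb E\Delta\ge o\sqrt s/C_\eta$. The rows are then independent, so $\operatorname{Var}\Delta\le n+\varrho^2os\le Cos$. Chebyshev's inequality gives $\mathbb P(\Delta\le0)\le C_\eta/o$. ∎
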